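\documentclass[preprint,11pt]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\vx}{\mathbf x}
\newcommand{\vp}{\mathbf p}
\newcommand{\ep}{\varepsilon}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{The Stopping Problem for Density-Induced Consensus Clustering:\\ a Decidability Dichotomy for Rational Data in Dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clustering method of Minakowski and Peszek moves data points by a density-dependent averaging rule and reads the clusters off the final positions, so it needs a rule for when to stop. We determine when such a rule exists for their iteration, with its adaptive time step and exact arithmetic, on rational data in dimension $d\ge2$. For a computable interaction range $\delta$, a stopping rule that works on all data exists if and only if $\delta$ is not the distance between two rational points. Otherwise it is undecidable whether two given points have the same limit, even when the number of points and the density threshold are fixed. This holds although the iteration always converges to a rational limit. The proof constructs planar data on which the method simulates an arbitrary counter machine. In a sufficiently high fixed dimension the simulation also works with a suitable constant step, and shows that it is undecidable whether a given point remains an outlier.
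\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies whether one can tell that clustering by emergent consensus has finished. The contributions are:
\begin{itemize}
\item Planar data sets of fixed size on which the clustering iteration of \cite{MP} simulates any given counter machine.
\item An exact description of the computable interaction ranges that admit a stopping rule on rational data, in every dimension $d\ge2$.
\item A simulation with a constant time step in high dimension.
\end{itemize}

The method of \cite{MP} discretizes a first-order version of the density-induced consensus protocol (DI protocol) of \cite{MMP}. Fix a range $\delta>0$ and an integer $m\ge1$, and let $x_i^n\in\R^d$ be the position of agent $i\in\{1,\dots,N\}$ at time $n$. Two agents \emph{see} each other if their distance is less than $\delta$. The \emph{degree} of an agent is the number of agents that it sees, itself included. An agent of degree greater than $m$ is a \emph{core} agent, and $\cN_i(n)$ is then the set of agents that it sees. Any other agent is an \emph{outlier} and has $\cN_i(n)=\emptyset$. The iteration is
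\begin{equation}\label{DI}
x_i^{n+1}=x_i^n+\frac1{K_n}\sum_{j\in\cN_i(n)}(x_j^n-x_i^n),\qquad
K_n=\max\big\{m,\ \max_i\#\cN_i(n)\big\}.
\end{equation}
It is stopped at a time $n_{max}$, and the groups visible at that time label the original data.

The mathematical part of \cite{MP} serves to justify $n_{max}$. It shows, for the continuous protocol, that separated and very densely packed clusters collapse, and this condition is used to calibrate $n_{max}$ on sample data. The condition need not ever hold. For example, if $m=2$ and $\delta=1$, the points $-0.9,\,0,\,0.9$ form a connected steady state that is not densely packed. One would like a criterion that applies to all data.

We show that for the usual choices of $\delta$, including all rational ones, no such criterion exists. A data set can stay arbitrarily close to its initial state while it runs a computer program, and then merge two distant points at the moment the program halts.

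Section \ref{sec:prev} reviews earlier work and Section \ref{sec:res} states the results. Section \ref{sec:blocks} introduces the two building blocks of the simulation. The theorems are proved in Section \ref{sec:math}, and Section \ref{sec:conc} lists open questions.

{\bf Notation.} We write $\vx=(x_1,\dots,x_N)$ and $\|\vx\|=\max_i|x_i|$. A \emph{pile} is a set of agents that share a position. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.

\section{Previous research}\label{sec:prev}

\subsection{Consensus dynamics}

The threshold in \eqref{DI} comes from DBSCAN \cite{DBSCAN}, and the averaging from the Hegselmann--Krause model \cite{HK}. That model has no stopping problem, since it freezes after polynomially many steps \cite{BBCN,Mar}. Chazelle and Wang \cite{CW} bounded the sum of squared displacements when agents may slow down or pause arbitrarily. When a fixed set of agents is immobile, they proved convergence, and showed that the communication graph stabilizes for almost all data.

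For agents with different ranges, Mirtabatabaei and Bullo \cite{MB} found neighborhoods of equilibria in which the graph can no longer change. Hegarty, Ognissanti and Wedin \cite{HOW} showed that the graph may nevertheless switch forever along a convergent trajectory, and Etesami and Touri \cite{ET} showed that convergence itself can fail. The examples of \cite{HOW} use a mirror-symmetric pair of edges whose lengths tend to the range. Our cells share this feature.

\subsection{Computation by dynamical systems}

Low-dimensional piecewise affine maps can simulate Turing machines \cite{Moore,KCG}. The closest earlier result known to us is due to Chazelle \cite{Ch}: averaging systems with state-dependent graphs can be Turing complete, although they are almost surely asymptotically periodic after a perturbation. In these works the map or the communication rule is designed for the simulation. Here the rule is prescribed and is the same for all agents, so the program must be written into the data.

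We use the following classical model \cite{Minsky}. A \emph{counter machine} has finitely many counters with values in $\{0,1,2,\dots\}$ and finitely many lines. Each line $\ell$ has one of three forms:
\begin{itemize}
\item increase a given counter and go to $\ell'$;
\item if a given counter is positive, decrease it and go to $\ell'$, and otherwise go to $\ell''$;
\item halt.
\end{itemize}
On input $k$ the first counter starts at $k$ and the others at $0$. By Minsky's theorem, there is a machine for which no algorithm decides, given $k$, whether it halts.

\section{Long-time behavior of the DI iteration}\label{sec:res}

We begin with what can be guaranteed. Write \eqref{DI} as $\vx^{n+1}=A_n\vx^n$. The matrix $A_n$ is rational and stochastic, with positive diagonal. For every such matrix $A$ the limit $A^\infty=\lim_lA^l$ exists. It is the projection onto the kernel of $I-A$ along its range, so it is rational and computable from $A$. Consider the stopping test
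\begin{equation}\label{test}
\big|\,|p_i-p_j|-\delta\,\big|>2\|\vx^n-\vp\|\quad\text{for all }i,j,\qquad\text{where }\vp=A_n^\infty\vx^n .
\end{equation}

\begin{theo}\label{th:conv}
Let $d\ge1$ and $\vx^0\in(\R^d)^N$.
\begin{enumerate}
\item The iterates converge, and their limit is $\vx^\infty=Q\vx^0$ for some rational matrix $Q$.
\item If \eqref{test} holds at time $n$, then the neighbor sets never change again and $\vx^\infty=\vp$.
\item If $\delta$ lies outside the countable set $\{|\sum_iq_ix_i^0|:q\in\Q^N\}$, then \eqref{test} holds for all large $n$.
\end{enumerate}
\end{theo}

Theorem \ref{th:conv} adapts ideas of \cite{CW} and \cite{MB} to \eqref{DI}. Our main result is that its exceptional case contains all of computation.

\begin{theo}\label{th:sim}
For every counter machine $\cM$ there are integers $m,N$ and a computable map $k\mapsto\vx^0\in(\Q^2)^N$ such that \eqref{DI}, with $\delta=1$, behaves as follows.
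\begin{enumerate}
\item If $\cM$ does not halt on input $k$, then agents $1$ and $2$ are outliers forever and stay at distance greater than $1$.
\item If $\cM$ halts on input $k$, then from some time on agents $1$ and $2$ belong to a single pile of more than $m$ agents.
\end{enumerate}
\end{theo}

The two theorems fit together exactly.

\begin{theo}\label{th:dich}
Fix $d\ge2$ and a computable $\delta>0$. Consider three tasks, each with input $m$ and $\vx^0\in(\Q^d)^N$:
\begin{itemize}
\item[(A)] output a time $n$ with $\|\vx^n-\vx^\infty\|\le\delta/5$;
\item[(B)] decide whether $x_1^\infty=x_2^\infty$;
\item[(C)] output $\vx^\infty$.
\end{itemize}
If $\delta$ is not the distance between two points of $\Q^d$, then each task is solved by an algorithm. If $\delta$ is such a distance, then none of them is, even for one fixed pair $(m,N)$.
\end{theo}

\begin{remark}
In the plane, a stopping rule thus exists for $\delta=\sqrt3/10$ and does not exist for $\delta=1/10$. For $d\ge4$, by the four-square theorem, it exists exactly when $\delta^2$ is irrational. Theorem \ref{th:dich} does not confine the data to the unit cube, as \cite{MP} does. By scaling, Theorem \ref{th:sim} holds in the unit square for every sufficiently small rational $\delta$.
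\end{remark}

In the planar construction, distant parts of the data communicate through the common step $1/K_n$. With more dimensions this channel is unnecessary.

\begin{theo}\label{th:const}
For every counter machine $\cM$ there are integers $d,m,N,K$ and a computable map $k\mapsto\vx^0\in(\Q^d)^N$ such that, for $\delta=1$, agent $1$ is a core agent at some time if and only if $\cM$ halts on input $k$. Moreover, $K_n=K$ for as long as agent $1$ has not been a core agent.
\end{theo}

Hence, for the iteration with the constant step $1/K$, it is undecidable whether a given point remains an outlier.

\section{Building blocks}\label{sec:blocks}

In this section $\delta=1$ and $D=m+1\ge100$. We define the \emph{level} $s_n$ at time $n$ by $K_n=D/(1-s_n)$.

\subsection{Cells}

\begin{defi}
Let $0<2\omega<\sigma<1/100$ and $\eta\in[0.59,0.61]$, and put
\[
D_\sigma=\frac D{1-\sigma},\qquad w=\omega D_\sigma,\qquad W=\frac D{10},\qquad L=D_\sigma-w-W .
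\]
A \emph{cell} with level $\sigma$, weight $\omega$ and state $(a,y)\in(0,1/200)^2$ is a translate of the following ten piles.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
piles & positions & size of each pile\\
\midrule
sensors & $(0,\pm y)$ & $W/2$\\
inner anchors & $(0,\pm\eta)$ & $(D-W)/2$\\
pistons & $(\pm(1-a),0)$ & $w$\\
outer anchors & $(\pm(1+W/L),\pm\eta)$ & $L/2$\\
\bottomrule
\end{tabular}
\end{center}
The cell is \emph{on} if the sensors see the pistons, that is, if $y^2<2a-a^2$. Otherwise it is \emph{off}.
\end{defi}

Note that $D+2w<D_\sigma<1.02D$ and $0.9D<L<0.92D$.

\begin{lem}\label{lem:cell}
Suppose that a cell sees no other agents. Its largest degree is $D_\sigma$ if it is on, and $D$ if it is off. After a step at level $s$ it is again a cell with the same parameters. Its new state is $(a,sy)$ if it was off, and $\big(\rho(s)a,\,(1-t(s))sy\big)$ if it was on, where
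\[
\rho(s)=\omega+(1-\omega)\frac{s-\sigma}{1-\sigma},\qquad t(s)=\frac{2\omega(1-s)}{s(1-\sigma)} .
\]
\end{lem}

\begin{proof}
An inner anchor sees only its own pile and the sensors. An outer anchor sees only its own pile and the nearer piston. So all anchors have degree at most $0.55D$ and are outliers.

A sensor has degree $D$ in an off cell and $D+2w$ in an on cell. In both cases it is a core agent, and the agents that it sees have their centroid at the origin. Thus $y$ is multiplied by $1-D/K_n=s$ or by $1-(D+2w)/K_n=(1-t(s))s$, respectively.

A piston of an off cell has degree $w+L=D_\sigma-W\le m$ and does not move. In an on cell it has degree $D_\sigma$. For the right piston the sum in \eqref{DI} is then horizontal and equals
\[
-W(1-a)+L(W/L+a)=(D_\sigma-w)a .
\]
So $a$ is multiplied by $1-(D_\sigma-w)/K_n=\rho(s)$. For an on cell $s\ge\sigma$, so $\rho(s)$ and $t(s)$ lie in $(0,1)$.
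\end{proof}

We describe a cell by the variable $z=\sqrt{2a}/y$. The cell is on exactly when
\begin{equation}\label{on}
z^2(1-a/2)>1 .
\end{equation}
In particular it is off if $z\le1$ and on if $z\ge1.01$. By Lemma \ref{lem:cell}, a step at level $s$ acts by
\begin{equation}\label{z}
z\mapsto\frac zs\quad\text{(off)},\qquad z\mapsto\frac{G(s)\,z}{s}\quad\text{(on)},\qquad G(s):=\frac{\sqrt{\rho(s)}}{1-t(s)} .
\end{equation}

Now take finitely many cells with rational parameters, and one further pile of $D/(1-s_*)$ agents, where $s_*\in(0,1/100)$ is rational. All pile sizes are integers if $D$ is sufficiently divisible. Place these objects along the horizontal axis with centers $10$ apart. Each stays in its initial convex hull, so they never see each other. They interact only through
\begin{equation}\label{level}
s_n=\max\big(\{s_*\}\cup\{\text{levels of the cells that are on at time }n\}\big).
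\end{equation}

\subsection{Multiplicative programs}

Call $(\alpha,\beta)$ \emph{admissible} if $|\alpha-2|<1/100$, $|\beta-3|<1/100$, and $\alpha^i\beta^j\ne1$ for all integers $(i,j)\neq(0,0)$. A \emph{monomial} is an expression $\alpha^i\beta^j$ with integer exponents. A \emph{program} has registers $\phi_1,\dots,\phi_H$ that hold monomials, and a finite list of commands that is repeated forever. A command has the form
\begin{equation}\label{cmd}
\text{if }\phi_h>1\text{, multiply each }\phi_i\text{ by }\gamma_i;\quad\text{otherwise multiply each }\phi_i\text{ by }\gamma_i',
\end{equation}
with fixed monomials $\gamma_i,\gamma'_i$. The next lemma stores unbounded counters in bounded registers, as positions of an irrational rotation.

\begin{lem}\label{lem:prog}
For every counter machine $\cM$ there are a program and a constant $C_0$ with the following properties. For every admissible rational pair and every input $k$, one can compute initial values such that:
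\begin{enumerate}
\item all registers stay in $[1/10,10]$;
\item during pass $r=0,1,\dots$ through the list, every register value $\alpha^i\beta^j$ has $|i|+|j|\le2k+C_0(r+1)$;
\item the \emph{alarm} register $\phi_H$ equals $1$ forever if $\cM$ does not halt on $k$; otherwise it changes exactly once, from $1$ to $\alpha^2/\beta\in(1.3,1.4)$.
\end{enumerate}
\end{lem}

\begin{proof}
By alternating between two copies of $\cM$, we may assume that no line jumps to itself. Each line $\ell$ gets a flag $f_\ell$, equal to $\alpha$ if $\ell$ is the current line and to $1$ otherwise. A jump from $\ell$ to $\ell'$ divides $f_\ell$ by $\alpha$ and multiplies $f_{\ell'}$ by $\alpha$.

A counter with value $v$ is stored as the unique number $\psi=\alpha^v\beta^{-j}$ in $[1,\beta)$. By admissibility, $\psi>1$ if and only if $v>0$. A companion register always holds $1/\psi$, so we can also test whether $\psi<1$. There is one auxiliary register $e$, normally equal to $1$. We list commands for each line in turn.

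For an increasing line: if $f_\ell>1$, multiply $\psi$ by $\alpha$ and jump to $\ell'$.

For a testing line: divide $e$ by $\alpha$ if $f_\ell\le1$, and then multiply $e$ by $\alpha$ if $\psi>1$. Now $e\in\{1/\alpha,1,\alpha\}$, and $e>1$ exactly when $\ell$ is current and the counter is positive. If $e>1$, divide $\psi$ by $\alpha$ and jump to $\ell'$. Next, if $f_\ell>1$, jump to $\ell''$. Restore $e=1$ by multiplying it by $\alpha$ and then executing twice ``if $e>1$, divide $e$ by $\alpha$''.

After a line of either type, $\psi\in[1/\alpha,\alpha\beta)$. Return it to $[1,\beta)$ by dividing it by $\beta$ and then executing twice ``if $\psi<1$, multiply $\psi$ by $\beta$''.

For a halting line: if $f_\ell>1$, divide $f_\ell$ by $\alpha$ and multiply the alarm by $\alpha^2/\beta$.

Until $\cM$ halts, each pass performs at least one of its steps. Assertions 1 and 3 follow by inspection. Assertion 2 holds because initially $0\le j\le v\le k$, and a pass changes the exponents by a bounded amount.
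\end{proof}

\section{Mathematical proofs}\label{sec:math}

\subsection{Proof of Theorem \ref{th:conv}}

We use the standard energy $E(\vx)=\sum_{i<j}\min\{|x_i-x_j|^2,\delta^2\}$, cf.\ \cite{Mar,CW}. Put $v_i=x_i^{n+1}-x_i^n$, which vanishes for outliers. Summing over the unordered pairs that see each other at time $n$ gives
\begin{align*}
E(\vx^{n+1})-E(\vx^n)&\le\sum_{\{i,j\}}\Big(2(x_i^n-x_j^n)\cdot(v_i-v_j)+|v_i-v_j|^2\Big)\\
&\le-2K_n\sum_i|v_i|^2+2(K_n-1)\sum_i|v_i|^2=-2\sum_i|v_i|^2 .
\end{align*}
Hence $\|\vx^{n+1}-\vx^n\|\to0$.

The orbit is bounded, so it has an accumulation point $\vx^\infty$. Only finitely many matrices can occur as $A_n$. Choose $c>0$ such that each of them either fixes $\vx^\infty$ or moves it by at least $3c$. Stochastic matrices do not increase $\|\cdot\|$, so
\[
\|A_n\vx^\infty-\vx^\infty\|\le2\|\vx^n-\vx^\infty\|+\|\vx^{n+1}-\vx^n\| .
\]
For large $n$, the inequality $\|\vx^n-\vx^\infty\|<c$ therefore implies $A_n\vx^\infty=\vx^\infty$, and hence $\|\vx^{n+1}-\vx^\infty\|\le\|\vx^n-\vx^\infty\|$. It follows that $\vx^n\to\vx^\infty$.

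Let $\bar A$ be the average of the matrices that occur infinitely often. From some time on no others occur. Each of them fixes $\vx^\infty$, so $\vx^\infty=\bar A^\infty\vx^\infty$. Thus $\vx^\infty$ is constant on each closed communicating class $C$ of $\bar A$, and its other entries are rational combinations of these constants.

If $C$ has one element, that agent eventually stops moving. Otherwise some member of $C$ is at some time a core agent with neighbor set inside $C$, so $\#C>m$. For large $n$ all members of $C$ see each other, and are therefore core agents. Since $C$ is closed, their neighbor sets then equal $C$, and the centroid of $C$ is conserved. In both cases the limit of $C$ is a rational combination of positions at a finite time. This proves assertion 1.

If \eqref{test} holds, all configurations in the closed ball of radius $\|\vx^n-\vp\|$ about $\vp$ have the same neighbor sets, and thus the same matrix $A_n$. The ball is invariant because $A_n\vp=\vp$. This proves assertion 2.

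Under the hypothesis of assertion 3, assertion 1 gives $|x_i^\infty-x_j^\infty|\ne\delta$ for all $i,j$. So $A_n$ is eventually constant. From then on $\vp=\vx^\infty$, and \eqref{test} holds for large $n$. \qed

\subsection{Proof of Theorem \ref{th:sim}}

Fix the program of Lemma \ref{lem:prog}. We build a system of cells that depends on a small parameter $\ep=6/M$, where $M$ is an integer coprime to $6$. The notation $f\asymp f'$ means that $f/f'$ lies between two positive constants independent of $\ep$, of time and of the input. The terms $o(1)$ refer to $\ep\to0$ and are uniform in the same sense. All levels will be $\asymp\ep$, so the variable $z$ of an off cell grows by a factor $\asymp1/\ep$ in each step.

Time is divided into \emph{blocks} of nine steps, numbered $0,\dots,8$. A \emph{round} consists of $H$ blocks, one for each register, and has length $R=9H$.

\medskip\noindent\emph{Step 1. Register cells.}
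Each register gets a cell with level $\sigma=\ep$ and weight $\omega=\ep^{2R}$. In Steps 1--3, the functions $\rho,t,G$ refer to these cells. Put
\[
\sigma_j=\ep+(j^2-1)\,\omega\,\frac{1-\ep}{1-\omega},\qquad j=1,2,3 .
\]
Then $\sigma_1=\ep$, $\rho(\sigma_j)=j^2\ep^{2R}$ and $G(\sigma_j)=j\ep^R/(1-t(\sigma_j))$. Define the rational numbers
\[
\alpha=\frac{G(\sigma_2)}{G(\ep)}=2+o(1),\qquad\beta=\frac{G(\sigma_3)}{G(\ep)}=3+o(1).
\]
At each of the primes $2$ and $3$, the numbers $\ep$ and $\sigma_j$ have valuation $1$. So $t(\sigma_j)$ has positive valuation, and $1-t(\sigma_j)$ has valuation $0$. The pair of valuations is therefore $(1,0)$ for $\alpha$ and $(0,1)$ for $\beta$. Hence $(\alpha,\beta)$ is admissible for small $\ep$.

Both numbers are rational functions of $\ep$ whose integer coefficients depend only on $R$. So for small $\ep$ their numerators and denominators are at most $\ep^{-C_1}$, with $C_1$ depending only on $R$.

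\medskip\noindent\emph{Step 2. The effect of a block.}
We make two temporary assumptions, which are removed in Steps 4 and 5.
\begin{itemize}
\item[(I)] The rest of the data supplies a prescribed periodic \emph{background}. The level of a step is its background, raised to $\ep$ if it is lower and a register cell is on.
\item[(II)] A register cell is on exactly when $z>1$.
\end{itemize}
Let $\pi_h=\ep^9$ for $h<H$ and $\pi_H=G(\ep)\ep^{9-R}$. Then $\pi_h=(1+o(1))\ep^9$ and $\pi_1\cdots\pi_H=G(\ep)$. At the start of a block of register $h$, define normalized variables
\[
Z_i=\frac{\ep^2z_i}{\pi_h\pi_{h+1}\cdots\pi_i},\qquad i=1,\dots,H,
\]
where indices are cyclic and the product has between $1$ and $H$ factors.

The block is specified by a triple $(c;b_7,b_8)$ with $c\asymp1$. Steps $7$ and $8$ have backgrounds $b_7,b_8\asymp\ep$. Steps $0,\dots,6$ may have any backgrounds $b_0,\dots,b_6\asymp\ep$ with
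\begin{equation}\label{pad}
b_0b_1\cdots b_6=\frac{\pi_h}{c\,\ep^2}.
\end{equation}

Suppose that all $Z_i\asymp1$. For $i\ne h$ we have $z_i=O(\ep^{16})$ at step $0$, so cell $i$ is off throughout the block. Cell $h$ has $z_h\asymp\ep^{7-j}$ at step $j\le6$, and $z_h=cZ_h$ at step $7$. If $cZ_h>1$, it is on at step $7$ and off at step $8$. Otherwise it is off at step $7$ and on at step $8$.

Let $s,s'$ be the levels of steps $7$ and $8$, and let $s''\in\{s,s'\}$ be the level of the step at which cell $h$ is on. By \eqref{z}, the normalized variables at the start of the next block are
\begin{equation}\label{block}
\frac{c\,\ep^2}{ss'}\,Z_i\quad(i\ne h),\qquad\frac{c\,\ep^2}{ss'}\,\frac{G(s'')}{G(\ep)}\,Z_h .
\end{equation}
Put $s_*=\ep/g^2$, where $g$ is a large integer independent of $\ep$. Formula \eqref{block} gives the following operations.
\begin{center}
\begin{tabular}{lll}
\toprule
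operation & $(c;b_7,b_8)$ & effect\\
\midrule
scale by $c$ & $(c;\ep,\ep)$ & multiply all $Z_i$ by $c$\\
read high & $(1;\ep,s_*)$ & if $Z_h>1$, multiply all $Z_i$ by $g^2$\\
read low & $(1;s_*,\ep)$ & if $Z_h\le1$, multiply all $Z_i$ by $g^2$\\
write high & $(\sigma_2/\ep;\sigma_2,\ep)$ & if $cZ_h>1$, multiply $Z_h$ by $\alpha$\\
write low & $(\sigma_2/\ep;\ep,\sigma_2)$ & if $cZ_h\le1$, multiply $Z_h$ by $\alpha$\\
\bottomrule
\end{tabular}
\end{center}
With $\sigma_3$ in place of $\sigma_2$, the writes multiply by $\beta$. Scaling by $1$ gives an \emph{idle} block. Each operation is given a round of its own, whose other blocks are idle.

\medskip\noindent\emph{Step 3. Commands.}
Suppose that $Z_i=\phi_i$ for all $i$, and consider the command \eqref{cmd}. Choose a monomial $u$ such that $u$ and all $u\gamma_i$, $u\gamma_i'$ have nonnegative exponents. Perform the following operations.
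\begin{enumerate}
\item Read high at $h$ and scale by $1/g$. Now $Z_i=g\phi_i$ for all $i$ if $\phi_h>1$, and $Z_i=\phi_i/g$ for all $i$ otherwise.
\item For each $i$, use high writes with total factor $u\gamma_i$ and low writes with total factor $u\gamma_i'$. Then scale by $1/u$.
\item Read low at $h$ and scale by $1/g$.
\end{enumerate}
By Lemma \ref{lem:prog} we can fix $g$, depending only on the program, so that throughout stage 2 all $Z_i$ exceed $3$ if $\phi_h>1$, and all are below $1/3$ otherwise. Every cell then knows the outcome of the test, and exactly the intended writes take effect. After stage 3, $Z_i$ is the new value of $\phi_i$.

By induction, $Z_i\asymp1$ at all times. Moreover,
\begin{equation}\label{gap}
\begin{gathered}
\text{at every step, the variable $z$ of a register cell either lies outside $[1/2,2]$}\\
\text{or equals the current value of its register.}
\end{gathered}
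\end{equation}

A \emph{period} consists of the rounds for one pass through the program, followed by at least one idle round. We add idle rounds until the total number $P$ of rounds is at least $C_0C_1$, and put $T=PR$. By \eqref{pad}, the product of the levels in a block is $\pi_h$ divided by the common factor $c\ep^2/(ss')$ in \eqref{block}. Over a command these common factors multiply to $1/u$, whatever the outcome of the test. So the product of the levels in each period is the same rational number
\[
\Lambda=G(\ep)^P\prod_{\text{commands}}u\ \asymp\ \ep^T .
\]

\medskip\noindent\emph{Step 4. Producing the background.}
The background $s_*$ comes from the single pile in \eqref{level}. For every other step of the period we install a cell that is on at that step. There are two kinds, and $G$ now refers to the cell under discussion.

A \emph{clock} has weight $\omega=\Lambda^2(1-\tau)^2$ and level $\sigma=2\omega/\tau$, for a rational $\tau\in(0,1)$. Then $G(\sigma)=\Lambda$ exactly. The levels of this form are dense in $(0,\infty)$, but they need not include the exact values required in Step 2. Those values will be supplied by \emph{tuned cells}, each of which is kept on schedule by two clocks.

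In each block, steps $0,\dots,5$ belong to clocks. Step $j\in\{6,7,8\}$ belongs to a tuned cell of level $b_j$, which is controlled by the clocks of steps $2j-12$ and $2j-11$. The first of these comes $q=12-j$ steps before step $j$. We give the tuned cell the weight $\Lambda^2\ep^{1-2q}$, and choose clock levels satisfying
\begin{equation}\label{servo}
b_{2j-12}=b_j+\big(\tfrac14+o(1)\big)\ep^{2q-1},\qquad b_{2j-11}=b_j+\big(4+o(1)\big)\ep^{2q-1}.
\end{equation}
If $b_j=s_*$, we omit the tuned cell and choose its two clocks as if $b_j$ were $\ep$.

For $j=7,8$ these choices are possible by density. For $j=6$ they must also satisfy \eqref{pad}. Let $b>0$ solve
\[
b\,\big(b+\tfrac14\ep^{11}\big)\big(b+4\ep^{11}\big)\,b_2b_3b_4b_5=\frac{\pi_h}{c\,\ep^2}.
\]
Choose clock levels $b_0,b_1$ within $\ep^{12}$ of the two bracketed factors, and define the rational number $b_6$ by \eqref{pad}. Then $b_6=b+O(\ep^{12})$, so \eqref{servo} holds. Also $b_6=(1+o(1))c^{-1/3}\ep>s_*$, because $c\le2$ in every block.

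We now check that, as long as the earlier levels were those of Step 3, these cells are on at the right times. Number the steps of a period by $n=0,\dots,T-1$.

Start the clock of step $n_1$ at $z=\ep^{n_1-1/2}$. Then $z\asymp\ep^{n_1-n-1/2}$ for $n\le n_1$, so the clock is first on at step $n_1$. There it receives the factor $\Lambda$, and it is off for the rest of the period. Since the levels multiply to $\Lambda$, it begins the next period with exactly the same $z$.

Next consider a tuned cell whose first clock has step $n_1$. Write $z=\xi\ep^{n_1}$ at the start of a period, with $\xi=1$ initially. If $\xi\asymp1$, the cell is off before step $n_1$. At that step $z=\theta\xi$, where $\theta\in[1/C,C]$ for a constant $C\ge1$ determined by the bounds on the levels. So the cell is on at exactly one of the steps $n_1$ and $n_1+1$. It does not affect the level there, since the clock has a higher level. By \eqref{servo}, the factor $G$ that it receives is
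\[
\big(\tfrac12+o(1)\big)\ep^{q-1/2}\quad\text{at step }n_1,\qquad\big(2+o(1)\big)\ep^{q-1/2}\quad\text{at step }n_1+1 .
\]
In either case $z\asymp\ep^{n_1+q-n-1/2}$ afterwards, so the cell is next on at its own step $n_1+q$. The level of that step is $b_j$, since no register cell is on at step $6$ of a block and $b_j\ge\ep$ for $j=7,8$. The cell receives the factor $G(b_j)=(1+o(1))\Lambda\ep^{1/2-q}$ and is off for the rest of the period.

Thus a period multiplies $\xi$ by $\frac12+o(1)$ if the cell was on at step $n_1$, and by $2+o(1)$ otherwise. The first case requires $\xi>1/C$ and the second requires $\xi<2C$. Hence $\xi$ stays in $[1/(3C),5C]$ forever. This justifies (I).

We now fix $\ep$ small enough for all of the above, and then fix a sufficiently divisible $D$. Neither depends on the input $k$.

\medskip\noindent\emph{Step 5. The exact threshold.}
Initialize the $Z_i$ by Lemma \ref{lem:prog}. The initial value of $z^2$ is then rational for every cell. Give all cells the same initial $y$, and put $a=z^2y^2/2$. We take a rational $y<1/400$, computable from $k$, so small that every initial $a$ is less than
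\[
\min\big\{\ep^{C_1(2k+C_0)},\ 1/(2D)\big\}.
\]

By \eqref{on} and \eqref{gap}, assumption (II) needs checking only when $z$ is a register value greater than $1$. In period $r$, such a value is a fraction with numerator $p\le\ep^{-C_1(2k+C_0(r+1))}$, by Lemma \ref{lem:prog}. Hence $1-z^{-2}\ge1-z^{-1}\ge1/p$. Each round multiplies the variable $a$ of a register cell by at most $9\ep^{2R}<\ep$. Since $P\ge C_0C_1$, we have $a<1/p$, and \eqref{on} holds.

Induction on time now shows that the actual iteration \eqref{DI} follows Steps 2--4 and runs the program.

\medskip\noindent\emph{Step 6. The alarm.}
We modify the cell of the alarm register in two ways. Move one agent from each sensor pile to $(0,\pm\frac32y)$, and add a pile of $m$ agents at each of the points $(\pm2,0)$. Let agent $1$ belong to the pile at $(2,0)$, and let agent $2$ be an outer anchor on the right.

While $a>0$, the added piles see nobody else, because $(1-W/L)^2+\eta^2>1$. They consist of outliers. The two displaced sensors see the pistons exactly when \eqref{on} holds with $2z/3$ in place of $z$. As long as $z\notin(1,2]$, they therefore have the same neighbors as the other sensors. They contract by the same factor and leave Lemma \ref{lem:cell} intact. If $\cM$ does not halt, this is the case forever, by \eqref{gap}. Assertion 1 follows.

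Suppose that $\cM$ halts. Then there is a first step with $z\in(1,2]$, and at that step $z=\alpha^2/\beta\in(1.3,1.4)$. The right piston sees all sensors except the two displaced ones. Its degree is $D_\sigma-2>m$, and its abscissa becomes
\[
1-a+\frac{(D_\sigma-w)a+2(1-a)}{K_n}>1,
\]
since $a<1/(2D)<1/K_n$.

Let $\mathcal R$ consist of the right piston, the two right outer anchor piles, and the pile of agent $1$. All these agents now have abscissas in $(1,2]$. By symmetry, the sensors and inner anchors stay on the vertical axis. So $\mathcal R$ stays in its convex hull and never again sees another agent. The piston and agent $1$ stay on the horizontal axis, see each other, and are core agents.

The piston now sees all of $\mathcal R$. Whenever this is so, $K_n=\#\mathcal R=m+w+L$, since all degrees outside $\mathcal R$ and its mirror image are below $1.02D$. The piston then jumps to the centroid of $\mathcal R$. The anchors in $\mathcal R$ remain outliers until they see agent $1$. Until then the centroid has abscissa in $(1,1.6)$, so the piston continues to see all of $\mathcal R$.

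If the anchors never saw agent $1$, then passing to the limit in \eqref{DI}, by Theorem \ref{th:conv}, would put both agent $1$ and the piston at $(1+W/L,0)$. This point is at distance $\eta<1$ from the anchors, a contradiction.

At the first step at which the anchors see agent $1$, both agent $1$ and the piston jump to the centroid $\bar x$ of $\mathcal R$. Each anchor pile sees all of $\mathcal R$ except the other anchor pile, and moves to $\bar x\pm(0,\eta L/\#\mathcal R)$. Since $L<\#\mathcal R/2$, the set $\mathcal R$ now has diameter less than $1$. One more step merges it into a single pile. This proves assertion 2. \qed

\subsection{Proof of Theorem \ref{th:dich}}

Suppose that $\delta$ is not a distance between rational points. The iterates are rational, so none of their distances equals $\delta$. Each comparison with $\delta$ can thus be decided by approximation, and the iterates are computable. By Theorem \ref{th:conv}, the strict inequalities \eqref{test} and $\|\vx^n-\vp\|<\delta/5$ hold for some $n$. We find such an $n$ by examining more and more iterates with increasing precision. Then $\vp=\vx^\infty$, which solves all three tasks.

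Suppose now that $\delta=|v|$ with $v\in\Q^d$. Since $d\ge2$, there is a nonzero $v'\in\Q^d$ orthogonal to $v$. Put $\tau=|v'|/\delta$, so that $\tau^2\in\Q$. The map $(\xi_1,\xi_2)\mapsto\xi_1v+\xi_2v'/\tau$ multiplies distances by $\delta$. It carries the planar iteration with range $1$ to the iteration in $\R^d$ with range $\delta$.

In the proof of Theorem \ref{th:sim}, choose $\eta$ and the initial $y$ in $\tau\Q$ instead of $\Q$. The dynamical argument is unchanged, and $a=z^2y^2/2$ is still rational. The image of the data then lies in $\Q^d$. For Minsky's machine, $|x_1^\infty-x_2^\infty|$ is $0$ if the machine halts and exceeds $\delta$ otherwise. So (B) and (C) are unsolvable.

A solution of (A) would also separate the two cases. Indeed, $\vx^n$ is computable because $\delta^2\in\Q$, and $|x_1^n-x_2^n|$ would be at most $2\delta/5$ in the first case and at least $3\delta/5$ in the second. \qed

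\subsection{Proof of Theorem \ref{th:const}}

We use Lemma \ref{lem:prog} with $(\alpha,\beta)=(2,3)$, and replace the common step by direct contacts. Let $\ep>0$ be a small rational number, $D=m+1$, $K=D/(1-\ep)$ and $W=D/50$. A remote pile of $K$ agents fixes the step. The schedule below will specify a period $T\ge3$ and a rational number $\Lambda\asymp\ep^T$. As before, $D$ is chosen last, large and sufficiently divisible.

\medskip\noindent\emph{Geometry.}
Let $\lambda=24/25$ and $\mu=7/25$, so that $\lambda^2+\mu^2=1$. Let $e_0,\dots,e_{H+2},e',e''$ be distinct coordinate vectors.
\begin{itemize}
\item \emph{Sensor} $j\in\{1,\dots,H+2\}$ consists of four piles of size $W/2$ at $\pm\lambda e_j\pm y_je'$.
\item A \emph{relay} on a pair $\{i,j\}\subset\{0,\dots,H+2\}$, with rational strength $t\in(0,1)$, consists of eight piles of size $t\ep K/4$ at $\pm\lambda e_i\pm\lambda e_j\pm(\mu-a)e''$.
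\end{itemize}
Each relay has its own variable $a$, and all $a$ and $y_j$ lie in $(0,1/200)$. There is no sensor $0$, so a relay on $\{0,j\}$ has only one sensor. The number of relays and their strengths will not depend on $\ep$.

Piles with the same projection to the span of $e_0,\dots,e_{H+2}$ see each other. The only other possible contacts join a relay on $\{i,j\}$ to sensor $i$ or $j$, between piles with the same sign of $e_i$ or $e_j$, respectively. For sensor $j$ they are present exactly when $y_j^2<2\mu a-a^2$. We then say that the relay is \emph{linked} to $j$.

Call the positions obtained by setting $a=y_j=0$ \emph{rest points}. Distinct rest points are at least $2\mu=0.56$ apart. For each rest point $p$ take a new coordinate vector $e^p$, and add two equal anchor piles at $p+\xi_p\pm0.95\,e^p$. Here $\xi_p$ is a vector in the span of the earlier coordinates with $|\xi_p|\le0.1$. Since $0.11^2+0.95^2<1<0.45^2+0.95^2$, an anchor sees only its own pile and the piles with rest point $p$.

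At a sensor's rest point use $D-W$ anchors in total, with $\xi_p=0$. At a relay's rest point choose their number and $\xi_p$ so that a relay pile linked to all of its sensors has degree $(1-\Lambda^2)K$, and the agents that it sees have centroid $p$. These choices are rational and independent of the state, since the terms $\pm y_j$ and $\pm(\mu-a)$ cancel. The non-anchor agents seen number at most $2W+O(\ep D)$, and their centroid is within distance $1$ of $p$, so indeed $|\xi_p|\le0.1$.

For small $\ep$ all anchors are outliers. A relay with a missing link has degree at most $K-W\le m$ and does not move. A relay with all its links \emph{fires}: its variable $a$ is multiplied by $\Lambda^2$. A sensor is always a core agent, and the agents that it sees have their centroid at its rest point. Hence
\[
y_j\mapsto\ep\,(1-t_j)\,y_j,
\]
where $t_j$ is the total strength of the relays linked to $j$. We will always have $t_j<1$, so that $K_n=K$.

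\medskip\noindent\emph{Schedule.}
Let $\nu_{n+1}=\ep c_n\nu_n$, where $(c_n)$ is a $T$-periodic sequence of positive rationals independent of $\ep$. Put $\Lambda=\nu_T/\nu_0$ and $Z_j=\nu_n/y_j$. Step $n$ multiplies $Z_j$ by $c_n/(1-t_j)$.

While all $Z_j\asymp1$, relays can be timed in two ways. A \emph{pulse} for step $n$ starts with $2\mu a=\nu_n^2/\ep$. It has links, and fires, only at step $n$ of each period. A \emph{probe} for step $n$ starts with $2\mu a=\nu_n^2$. In each period it has no links before step $n$, and at step $n$ it is linked to its sensor $j$ exactly when
\begin{equation}\label{probe}
Z_j^2\big(1-a/(2\mu)\big)>1 .
\end{equation}
If it does not fire then, it has all its links at step $n+1$ and fires. We verify below that \eqref{probe} is equivalent to $Z_j>1$ for the values that occur.

A pulse of strength $t$ on $\{0,j\}$ multiplies $Z_j$ by $1/(1-t)$. Together with the choice of $c_n$, this lets us multiply the $Z_j$ by arbitrary, separately chosen positive rationals. After such constant factors are cancelled, we have two conditional operations.
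\begin{itemize}
\item[(a)] Suppose that $Z_j>2$. A probe of strength $t$ on $\{i,j\}$ multiplies $Z_j$ by $1/(1-t)$ if $Z_i\le1$, and otherwise does nothing. Indeed, it is linked to $i$ for one step in both cases, and to $j$ for a second step only if $Z_i\le1$.
\item[(b)] On $\{0,j\}$, take a probe of strength $t=1/2$ for step $n$ and a pulse of strength $t'=15/31$ for step $n+1$. They are linked at the same step exactly when $Z_j\le1$. So they multiply $Z_j$ by $(1-t)(1-t')/(1-t-t')=16$ if $Z_j\le1$, and otherwise do nothing.
\end{itemize}

Between commands we keep $Z_j=\phi_j$ for $j\le H$, and $Z_{H+1}=Z_{H+2}=4$. To execute \eqref{cmd}, apply (a) with $i=h$, $j=H+1$ and factor $16$, and then divide $Z_{H+1}$ by $16$. Now $Z_{H+1}$ is $1/4$ if $\phi_h>1$, and $4$ otherwise. The same procedure with $i=H+1$ and $j=H+2$ gives $Z_{H+2}=1/Z_{H+1}$.

Next multiply $Z_1,\dots,Z_H$ by $100$, and choose a rational $u$ such that all $u\gamma_j$ and $u\gamma_j'$ exceed $1$. For each $j\le H$, apply (a) with $i=H+1$ and factor $u\gamma_j$, and then with $i=H+2$ and factor $u\gamma_j'$. Divide $Z_1,\dots,Z_H$ by $100u$, and restore $Z_{H+1}=Z_{H+2}=4$ by (b).

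A period consists of one pass through the program, followed by a probe on $\{0,H\}$ whose constant factor is cancelled. All $Z_j$ stay between positive constants. Every value tested in \eqref{probe} is either outside $[1/2,2]$ or a register value. In period $r$, a register value $Z_j>1$ satisfies $1-Z_j^{-2}\ge3^{-2k-C_0(r+1)}$. Each period multiplies $a$ by $\Lambda^2<3^{-C_0}$. So \eqref{probe} is equivalent to $Z_j>1$, provided that the rational number $\nu_0$ is small enough in terms of $k$ and $K$.

\medskip\noindent\emph{The alarm.}
In each pile of sensor $H$, replace $y_H$ by $\frac32y_H$ for one agent. Let $p=\lambda e_0+\lambda e_H+\mu e''$, and put a pile of $m$ agents, including agent $1$, at $p+e''$. As in the planar case, nothing changes while the alarm equals $1$, and the new pile sees only itself.

If $\cM$ halts, the final probe of that period meets $Z_H=4/3$. Its pile near $p$ misses only two sensor agents, and is still a core pile. It moves to
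\[
p+\frac2K(\lambda e_0+\mu e'')+O(a).
\]
Its squared distance from agent $1$ is then $1-4\mu/K+4/K^2+O(a)<1$. So agent $1$ becomes a core agent. \qed

\section{Conclusions and Outlook}\label{sec:conc}

The DI iteration always converges. For each data set, the test \eqref{test} identifies the limit after finitely many steps for all but countably many ranges. For a rational range and $d\ge2$, however, no algorithm finds a valid stopping time for all rational data. A fixed $n_{max}$ can therefore be guaranteed only under assumptions on the data, and no refinement of the packing condition of \cite{MP} can cover every input.

The data sets constructed here are very special. They use repeated points, a large threshold $m$ and exact arithmetic, and they say nothing about typical running times. We have not settled rational ranges on the line, constant steps in the plane, or the continuous-time protocol. It would also be useful to bound the time at which \eqref{test} first holds when $\delta$ is chosen at random.

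\end{document}
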